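# Matrix-Free One-Pass Learning: Near-Optimal Tracking of Isotropic Drift under a Fixed Feature Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on a data stream must follow a moving target with little storage. When the coefficients of a $d$-dimensional linear regression perform a Gaussian random walk, the best tracker is the Kalman filter, which stores a $d\times d$ matrix. Gradient descent and forgetting-factor least squares can have almost $\sqrt d$ times its excess error. We show that the matrix is dispensable when the drift is isotropic and the features have a fixed, unknown covariance and bounded kurtosis. Our approach, MFOP, averages momentum methods and has one scalar to tune. With $O(\log d)$ stored vectors, its error is within a factor $O(\log^2 d)$ of the Kalman filter's at every condition number, drift speed and noise level. With $\mathrm{poly}(\alpha^{-1}\log d)$ vectors the factor is $1+O(\alpha)$, provided the optimal excess error is at most a $1/\mathrm{poly}(\alpha^{-1}\log d)$ fraction of the noise variance. The upper bounds hold for general martingale drift. We also prove that $o(d^2)$ bits of storage lose an unbounded factor if the drift has an unknown shape or the feature distribution changes.

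**Keywords:** data stream, one-pass learning, martingale drift, Kalman filter, momentum

## 1 Introduction

Streaming data put two demands on a learner. Items arrive in such numbers that each must be discarded after use, and the relation between features and labels moves while it is being learned.

Zhao and Zhou [1] address both demands with DFOP, a recursive least squares method with a forgetting factor, and bound its error under martingale drift. Its storage is independent of the stream length but quadratic in the dimension. They leave the reduction of this storage as future work.

The classical theory suggests that a reduction costs accuracy. Let the features have covariance $\Sigma\succ0$, the noise have variance $\sigma^2$, and each drift step have covariance $\gamma^2I$. For slow drift and optimal tuning, the excess prediction errors are as follows [2, 3, 4].

| Method | Numbers stored | Excess error |
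|---|---|---|
| Stochastic gradient descent (LMS) | $O(d)$ | $\sigma\gamma\sqrt{d\operatorname{tr}\Sigma}$ |
| Forgetting-factor least squares (DFOP) | $O(d^2)$ | $\sigma\gamma\sqrt{d\operatorname{tr}\Sigma}$ |
| Kalman filter | $O(d^2)$ | $\sigma\gamma\operatorname{tr}\Sigma^{1/2}$ |
| **MFOP (this paper)** | $O(d\,\alpha^{-4}\log^3(d/\alpha))$ | $(1+O(\alpha))\,\sigma\gamma\operatorname{tr}\Sigma^{1/2}$ |

For eigenvalues $\lambda_i=i^{-2}$, the first two methods lose a factor of order $\sqrt d/\log d$. The Kalman filter avoids this by using a matrix step size proportional to $\Sigma^{-1/2}$.

We propose MFOP, a matrix-free one-pass approach that reproduces the effect of this matrix without estimating it. Our results are the following.

- For features with fixed covariance and bounded kurtosis, the last row holds as soon as $\gamma\operatorname{tr}\Sigma^{1/2}\le\sigma/\mathrm{poly}(\alpha^{-1}\log d)$. The drift need not be polynomially slow in the condition number. For faster drift, including the noiseless case, a lighter version stays within $O(\log^2d)$ of the optimum.
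- For arbitrary bounded features with fixed covariance, the last row holds under a stronger, explicit limit on the drift speed.
- If the drift covariance has an unknown shape, or if the feature distribution changes, then matching the Kalman filter within a constant factor requires $\Omega(d^2)$ bits.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents MFOP and its guarantee. Section 5 compares it with all other learners and discusses tuning. Proofs are in the appendix.

## 2 Related Work

**Online and One-Pass Algorithms.** For a fixed target, subquadratic memory is known to slow down or prevent accurate regression [5, 6, 7]. Momentum accelerates stochastic least squares under fourth-moment conditions [8], and it has been combined with memory-limited preconditioning [9]. Yarotsky [10] obtains nearly full acceleration on power-law spectra by using fractional transfer functions and their rational approximations. That work is the closest to ours in technique. These results concern targets that do not move.

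**Nonstationary Learning.** The optimal matrix step size for slow drift is classical [4, 11]. With a fixed momentum coefficient and a small step, momentum is equivalent to rescaled LMS [12]. Convex combinations of adaptive filters have been studied extensively [13]. Discounted least squares and its aggregates have dynamic regret guarantees on arbitrary sequences [14, 15], with quadratic storage. Those guarantees and the one in [1] allow more general features than ours. We know of no earlier method with near-linear storage whose tracking error is within a polylogarithmic factor of the Kalman filter's for every feature covariance.

**Borrowed Tools.** Keeping several momentum buffers is the aggregated momentum of Lucas et al. [16]. Spacing their decay rates geometrically to obtain a uniform phase margin follows Bode [17] and Oustaloup et al. [18]. We use a standard rational approximation of the square root [19] and the mean-square small-gain argument for multiplicative noise [20]. The new step is to synthesize the Kalman filter as an average of weakly damped momentum methods, with control of their sampling noise.

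## 3 Preliminaries

We use the model of [1] in dimension $d\ge2$:
$$y_t=x_t^\top w_{t-1}+\epsilon_t,\qquad w_t=w_{t-1}+s_t,\qquad t\ge1 .$$
The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its average excess error is
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\,(\hat y_t-x_t^\top w_{t-1})^2 .$$
All variables are adapted to a filtration $(\mathcal F_t)$. Put $\tau=\operatorname{tr}\Sigma^{1/2}$ and $G=\gamma\tau$. The upper bounds use four assumptions.

- **(A1)** $\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]=\Sigma$ for a fixed matrix with eigenvalues $\lambda_i$. It is scaled so that $\|\Sigma\|\le1\le\tau$, for example by $\mathbb E\|x_t\|^2=1$.
- **(A2)** $\mathbb E[\epsilon_t\mid\mathcal F_{t-1},x_t]=0$ and $\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1},x_t]\le\sigma^2$.
- **(A3)** $\mathbb E[s_t\mid\mathcal F_{t-1},x_t,\epsilon_t]=0$ and $\mathbb E\,w_Tw_T^\top\preceq T\gamma^2I$, with $\gamma>0$.
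- **(A4)** Either **(K)** $\mathbb E[(v^\top x_t)^4\mid\mathcal F_{t-1}]\le\kappa(v^\top\Sigma v)^2$ for all $v$, or **(B)** $\|x_t\|\le X$ almost surely.

Gaussian features satisfy (K) with $\kappa=3$. Assumption (A3) allows jumps and history-dependent drift. If every step has covariance at most $\gamma_0^2I$, it holds with $\gamma^2=\gamma_0^2+\mathbb E\|w_0\|^2/T$.

Throughout, $c$, $C$ and the constants hidden by $\lesssim$ and $\asymp$ are absolute.

## 4 Matrix-Free One-Pass Learning

The following picture motivates the algorithm. After a displacement of the target, the Kalman filter's error decays approximately as $\exp(-t\eta\Sigma^{1/2})$, where $\eta=\gamma/\sigma$. Gradient descent with step $h$ gives $\exp(-th\Sigma)$, which has the wrong power of $\Sigma$. Frictionless momentum gives $\cos(t\sqrt h\,\Sigma^{1/2})$, which has the right power but never decays. However,
$$\frac2\pi\int_0^{\pi/2}\cos(z\tan\theta)\,d\theta=e^{-z}\qquad(z\ge0).$$
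So an average of momentum methods with steps $h=\eta^2\tan^2\theta$ imitates the Kalman filter.

Each member of the average needs some friction, since sampling noise would otherwise make it diverge. The friction must be a small fraction of the oscillation frequency in all relevant eigendirections at once. A geometric ladder of forgetting factors achieves this.

### 4.1 Algorithm

Fix $\eta>0$, $\alpha\in(0,1/4]$, and positive integers $m,J$ with $2^m\ge dJ^3$. Set $\delta=\alpha/m$ and
$$a_k=2^{k-m}J\eta\quad(0\le k\le m),\qquad p_0=1-\alpha,\quad p_1=\dots=p_m=\delta,$$
$$\nu_j=\tan^2\frac{(2j-1)\pi}{4J}\quad(1\le j\le J).$$

**Algorithm 1 (MFOP).** Initialize all vectors $v_j,b_{j,k}\in\mathbb R^d$ to zero. For $t=1,2,\dots$:

1. Predict $\hat y_t=x_t^\top\hat w_{t-1}$, where $\hat w_{t-1}=\frac1J\sum_jv_j$.
2. Receive $y_t$. For each $j$, compute $g_j=x_t(y_t-x_t^\top v_j)$ and update
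$$b_{j,k}\leftarrow(1-a_k)b_{j,k}+g_j\quad(0\le k\le m),\qquad v_j\leftarrow v_j+\eta^2\nu_j\sum_kp_kb_{j,k}.$$
3. Discard the item.

The storage, counted in real numbers, and the time per item are $O(Jmd)$. We use two settings.

- **Light:** $J=1$, $\alpha=1/4$ and $m=\lceil\log_2d\rceil$. The cost is $O(d\log d)$.
- **Sharp:** $J=\lceil m^2/\alpha^4\rceil$, with $m$ the least positive integer for which $2^m\ge dJ^3$. Then $m=O(\log(d/\alpha))$ and the cost is $O(d\alpha^{-4}\log^3(d/\alpha))$.

### 4.2 Theoretical Guarantee

Let $B=\kappa\tau$ under (K) and $B=2^mX^2$ under (B). In both cases $B\ge1$. In this section we require
$$0<\eta\le\eta_{\max}:=\frac{c\,\delta}{JB},\tag{1}$$
where $c$ is a sufficiently small absolute constant.

The mean dynamics are described by the rational functions
$$K(q)=\frac q{1-q}\sum_{k=0}^m\frac{p_k}{1-(1-a_k)q},\qquad S_\mu=\frac1{1+\mu K},\qquad U_\mu=1-S_\mu .$$
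Write $\|f\|_2^2=\frac1\pi\int_0^\pi|f(e^{i\omega})|^2d\omega$. The first lemma bounds the response of one tracker to noise and to drift.

**Lemma 1.** For $0<\mu\le2a_m^2$, the functions $U_\mu$ and $S_\mu/(1-q)$ have no poles in $|q|\le1$, and
$$\|U_\mu\|_2^2\lesssim\frac{\mu}{\delta(\sqrt\mu+a_0)},\qquad\Big\|\frac{S_\mu}{1-q}\Big\|_2^2\lesssim\frac{\sqrt\mu+a_0}{\delta\mu}.$$

The second shows that averaging removes the factor $1/\delta$.

**Lemma 2.** In the sharp setting, let $0<\mu\le\eta^2$, $\bar S_\mu=\frac1J\sum_jS_{\nu_j\mu}$ and $\bar U_\mu=1-\bar S_\mu$. Then
$$\|\bar U_\mu\|_2^2\le(1+C\alpha)\frac{\sqrt\mu}2,\qquad\Big\|\frac{\bar S_\mu}{1-q}\Big\|_2^2\le\frac{1+C\alpha}{2\sqrt\mu}+\frac{C\alpha\eta}{d\mu}.$$

**Theorem 1.** Assume (A1)–(A4) and (1), and let
$$F(\eta)=\frac12\Big(\sigma^2\eta+\frac{\gamma^2}\eta\Big)\operatorname{tr}\Sigma^{1/2}.$$

(a) In the light setting, $\mathcal R_T\le C(\log d)F(\eta)$.

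(b) In the sharp setting, $\mathcal R_T\le(1+C\alpha)F(\eta)$.

(c) In the sharp setting, if (K) holds and $\Sigma\succeq d^{-2}I$, then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|w_t-\hat w_t\|^2\le\frac{1+C\alpha}2\Big(\sigma^2\eta+\frac{\gamma^2}\eta\Big)\operatorname{tr}\Sigma^{-1/2}.$$

**Remark.** As in [1], one scalar balances noise against drift. The choice $\eta=\min\{\gamma/\sigma,\eta_{\max}\}$ gives $F(\eta)\le\sigma G+\gamma G/(2\eta_{\max})$. Under (K), therefore,
$$\text{light:}\qquad\mathcal R_T\lesssim\sigma G\log d+\kappa G^2\log^2d,\tag{2}$$
$$\text{sharp:}\qquad\mathcal R_T\le(1+C\alpha)\,\sigma G+C\kappa\alpha^{-5}\log^3(d/\alpha)\,G^2.\tag{3}$$
Under (B), the sharp setting gives $(1+C\alpha)\sigma G$ whenever $\gamma\le\sigma\eta_{\max}$. In that case $1/\eta_{\max}=dX^2\,\mathrm{poly}(\alpha^{-1}\log d)$.

A known drift shape $Q\succ0$ is handled by the substitution $x\mapsto Q^{1/2}x$, $w\mapsto Q^{-1/2}w$. In the original coordinates this costs one product $Qx_t$ per item.

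## 5 Comparisons

### 5.1 Learners with Unlimited Storage

The first term in the next bound is the classical one. The second covers fast drift.

**Theorem 2.** Let $w_0=0$, $s_t\sim N(0,\gamma^2I)$ and $\epsilon_t\sim N(0,\sigma^2)$. Let $x_t$ be identically distributed with second moment $\Sigma$, and let all these variables be independent. Then every learner, even one that knows all the distributions, has
$$\liminf_{T\to\infty}\mathcal R_T\ge\max\{\sigma G,\ G^2/2\}.$$

Under (A1) and (K), comparison with (2) shows that light MFOP is within $O(\kappa\log^2d)$ of the Kalman filter's long-run error for all $\sigma$ and $\gamma$. By (3), sharp MFOP is within $1+O(\alpha)$ whenever
$$G\le\frac{\alpha^6\sigma}{\kappa\log^3(d/\alpha)}.$$
For each such feature distribution, the same factors hold relative to the minimax error over all noise and drift satisfying (A2) and (A3).

### 5.2 When a Matrix Is Needed

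An *$M$-bit learner* has at most $2^M$ states between items. Its update and prediction rules are arbitrary. They may depend on time and on randomness independent of the data.

**Theorem 3.** Let $2\le k\le d-1$ and $M\le(k-1)d/8$.

(a) *Unknown drift shape.* Draw $A\in\mathbb R^{d\times k}$ once, with independent standard Gaussian entries. Let $w_0=0$ and $s_t=\gamma A\zeta_t$. Let $\zeta_t\sim N(0,I_k)$, $x_t\sim N(0,I/d)$ and $\epsilon_t\sim N(0,\sigma^2)$ be independent, with $0<\gamma\le\sigma/(k+2)$. Every $M$-bit learner has
$$\liminf_{T\to\infty}\mathcal R_T\ge\sigma\gamma\sqrt{kd}/22,$$
whereas the Kalman filter given $A$ has $\mathcal R_T\le2\sigma\gamma k$.

(b) *Changing features.* Let $w_0\sim N(0,I)$ and $s_t\sim N(0,\gamma^2I)$ be independent, with $\sigma=0$ and $\gamma$ sufficiently small in terms of $d$. There is a random feature sequence of length $T\le2d$, independent of the target, on which every $M$-bit learner has $T\mathcal R_T\ge k/24$, whereas the Kalman filter has $T\mathcal R_T\le3k^2/d$.

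For $d\le M=o(d^2)$, the two losses are factors $\Omega(d/\sqrt M)$ and $\Omega(d^2/M)$.

### 5.3 Parameter Study

The scalar $\eta$ can be learned from the stream, at the price of a $\log T$ factor in storage.

**Corollary 1.** Assume (A1)–(A4) and let $T$ be known. One can combine $N=O(\alpha^{-1}\log 2T)$ copies of sharp MFOP, without knowing $\sigma,\gamma,\kappa,X$ or $\Sigma$, so that
$$\mathcal R_T\le(1+C\alpha)\min_{\eta\le\eta_{\max}}F(\eta)+\frac{C(1+\ln N)}T\,\mathbb E\max_{t\le T}y_t^2 .$$

## 6 Conclusion

For isotropic drift and features of fixed covariance and bounded kurtosis, quadratic storage improves tracking by at most a polylogarithmic factor. If the drift is also moderately slow, it improves tracking by at most a factor $1+O(\alpha)$. Quadratic storage does matter when the drift shape is unknown or the feature distribution changes.

We have not optimized constants, analyzed rounding or run experiments. With our parameters, the sharp setting saves storage only in very high dimension. It remains open whether the factor $\log^2d$ for fast drift is necessary, and whether Theorem 1 extends to mixing feature sequences.

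# Appendix

## A Proof of Theorem 1

### A.1 Basic Estimates

The set $\{\nu_j\}$ is invariant under $\nu\mapsto1/\nu$. From $\cot\theta\le1/\theta$ we get
$$\frac1{2J^2}\le\nu_j\le2J^2,\qquad\frac1J\sum_j\nu_j^{\pm1}\le2J,\qquad\frac1J\sum_j\sqrt{1+\nu_j}\lesssim\log2J.\tag{4}$$

By (1), $a_m=J\eta\le c\alpha$. Let $q=e^{i\omega}$ with $0<\omega<\pi$, and put $\Omega=|1-q|=2\sin(\omega/2)\asymp\omega$. Since $q/(1-q)^2=-\Omega^{-2}$,
$$K=-\frac1{\Omega^2}\sum_kp_k\ell_k,\qquad\ell_k=\frac{1-q}{1-(1-a_k)q}=\frac{(1-a_k/2)\Omega^2-ia_k\sin\omega}{a_k^2+(1-a_k)\Omega^2}.$$
All $\ell_k$ lie in the fourth quadrant, so $\operatorname{Im}K>0$ and $|\sum_kp_k\ell_k|\ge p_0|\ell_0|$. Also $|\ell_k|^2=\Omega^2/(a_k^2+(1-a_k)\Omega^2)$. Hence
$$1-\alpha\le\Omega\sqrt{\Omega^2+a_0^2}\;|K|\le1+\alpha.\tag{5}$$

Let $D$ be an absolute constant, and take $c$ so small that $Da_m\le\pi/2$. If $\omega\le Da_m$, some $k$ has $a_k\asymp\omega+a_0$. That term contributes at least a constant times $\delta/(\omega(\omega+a_0))$ to $\operatorname{Im}K$. Thus
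$$\operatorname{Im}K\gtrsim\delta|K|\qquad(0<\omega\le Da_m).\tag{6}$$

### A.2 Proof of Lemma 1

*Stability.* For small $c$ we have $\mu\le1$. For $|q|\le1$ with $q\ne\pm1$, put $z=(1-q)/(1+q)$, so that $\operatorname{Re}z\ge0$. With $\beta_k=a_k/(2-a_k)\in(0,1)$, substitution gives
$$z(1+\mu K)=z+\sum_k\frac{\mu p_k}{2(2-a_k)}\Big(-z+\beta_k+\frac{1-\beta_k^2}{z+\beta_k}\Big).$$
The total coefficient of $z$ is positive, and the other terms have positive real part. So $1+\mu K\ne0$. Moreover $K(-1)\ge-1/2$, and $K$ has a simple pole at $1$. This proves the claim about poles, and gives $U_\mu(0)=0$ and $U_\mu(1)=1$.

*A sum rule.* The Taylor coefficients of $U_\mu$ are real and decay geometrically. Since $\frac1\pi\int_0^\pi\sin(n\omega)\cot(\omega/2)\,d\omega=1$ for $n\ge1$,
$$\frac1\pi\int_0^\pi\operatorname{Im}U_\mu\,\cot(\omega/2)\,d\omega=1,\qquad\text{where }\operatorname{Im}U_\mu=\mu\,|S_\mu|^2\operatorname{Im}K\ge0.\tag{7}$$

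*The norms.* Let $\omega_*=\mu/(\sqrt\mu+a_0)\le\sqrt2\,a_m$. Then $\mu\asymp\omega_*(\omega_*+a_0)$, and (5) gives
$$\mu|K|\asymp\frac{\omega_*(\omega_*+a_0)}{\omega(\omega+a_0)}.$$
For a large absolute constant $C_0$, consider three ranges.

- If $\omega\le\omega_*/C_0$, then $\mu|K|\ge2$. So $|U_\mu|\le2$ and $|S_\mu|\lesssim\omega/\omega_*$.
- If $\omega\ge C_0\omega_*$, then $\mu|K|\le1/2$. So $|S_\mu|\le2$ and $|U_\mu|\lesssim\omega_*/\omega$.
- In between, $\mu|K|\asymp1$, and (6) gives $|U_\mu|^2\asymp|S_\mu|^2\lesssim\delta^{-1}\operatorname{Im}U_\mu$. By (7), the integral of $\operatorname{Im}U_\mu$ over this range is $O(\omega_*)$.

Integration yields $\|U_\mu\|_2^2\lesssim\omega_*/\delta$ and $\|S_\mu/(1-q)\|_2^2\lesssim1/(\delta\omega_*)$. ∎

### A.3 Proof of Lemma 2

In the sharp setting, $J\delta^2\ge\alpha^{-2}$ and $a_0\le\eta/(dJ^2)$. Let $u=\sqrt{\mu K}$ with $\operatorname{Re}u>0$, and put $r=(1-u)/(1+u)$, so that $|r|<1$. Summing a geometric series verifies
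$$\frac1{1+u^2\tan^2\theta}=\frac1{1+u}+\frac{2u}{(1+u)^2}\sum_{n\ge1}(-r)^{n-1}\cos2n\theta .$$
Average over $\theta=(2j-1)\pi/(4J)$. The average of $\cos2n\theta$ is $(-1)^l$ if $n=2Jl$, and zero otherwise. Therefore
$$\bar S_\mu=\frac1{1+u}+\Delta,\qquad|\Delta|\le\frac{2|u|}{|1+u|^2}\cdot\frac{|r|^{2J-1}}{1-|r|^{2J}}\le\frac{|u|}{2J\operatorname{Re}u}.$$
The last step uses $1-|r|^{2J}\ge J|r|^{2J-2}(1-|r|^2)$ and $1-|r|^2=4\operatorname{Re}u/|1+u|^2$.

We claim that
$$|\Delta|\lesssim\delta^{-1}\min\{1/J,\ |u|,\ 1/|u|\}.\tag{8}$$

- If $1/(2J)\le|u|\le2J$, then (5) and $\mu\le\eta^2$ give $\omega\le4a_m$. By (6), $\operatorname{Re}u/|u|\ge\operatorname{Im}K/(2|K|)\gtrsim\delta$, so $|\Delta|\lesssim1/(J\delta)$.
- If $|u|<1/(2J)$, then (4) gives $|\bar U_\mu|\le4J|u|^2\le2|u|$, so $|\Delta|\le3|u|$.
- If $|u|>2J$, then likewise $|\bar S_\mu|\le2/|u|$, so $|\Delta|\le3/|u|$.

This proves (8). We also use $|1+u|^2\ge1+|u|^2$ and
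$$\frac1\pi\int_0^\pi\frac{d\omega}{\Omega^2+\mu}=\frac1{\sqrt{\mu(\mu+4)}}\le\frac1{2\sqrt\mu}.\tag{9}$$

*First bound.* By (5), $|u|^2\le(1+\alpha)\mu/\Omega^2$. So (9) gives $\|u/(1+u)\|_2^2\le(1+\alpha)\sqrt\mu/2$. By (8),
$$\|\Delta\|_2^2\lesssim\delta^{-2}\int_0^\infty\min\{J^{-2},\mu/\omega^2\}\,d\omega\lesssim\frac{\sqrt\mu}{J\delta^2}\le\alpha^2\sqrt\mu .$$
Now apply the triangle inequality to $\bar U_\mu=u/(1+u)-\Delta$.

*Second bound.* Put $\Omega_0=a_0/\alpha\le a_m$. On $\{\Omega\ge\Omega_0\}$, (5) gives $|u|^2\ge(1-2\alpha)\mu/\Omega^2$. On this set,
$$\frac1{\Omega^2|1+u|^2}\le\frac{1+C\alpha}{\Omega^2+\mu},\qquad\int\frac{|\Delta|^2}{\Omega^2}\,d\omega\lesssim\delta^{-2}\int_0^\infty\min\Big\{\frac1{J^2\omega^2},\frac1\mu\Big\}d\omega\lesssim\frac{\alpha^2}{\sqrt\mu}.$$
By (9) and the triangle inequality, this set contributes at most $(1+C\alpha)/(2\sqrt\mu)$.

On $\{\Omega<\Omega_0\}$, (5) gives $|K|\gtrsim1/(\omega\Omega_0)$, and (6) gives $|1+\mu'K|\gtrsim\delta(1+\mu'|K|)$ for every $\mu'>0$. By convexity and (4), this set contributes at most
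$$\frac C{J\delta^2}\sum_j\int_0^\infty\frac{d\omega}{(\omega+\nu_j\mu/\Omega_0)^2}\lesssim\frac{J\Omega_0}{\delta^2\mu}\le\frac{\alpha\eta}{d\mu}.\qquad∎$$

### A.4 The Stochastic Recursion

Work in an eigenbasis of $\Sigma$. Coordinates with $\lambda_i=0$ never affect predictions, so we omit them. Let $h_j=\eta^2\nu_j$, and let $e^j_t=w_t-v_j$ after item $t$. The gradient at time $t$ is
$$g_j=\Sigma e^j_{t-1}+x_t\epsilon_t+\xi^j_t,\qquad\xi^j_t=(x_tx_t^\top-\Sigma)e^j_{t-1}.$$
Set $s_0=w_0$, and identify each sequence with its formal power series in $q$. In coordinate $i$, with $\mu=h_j\lambda_i\le2a_m^2$, Algorithm 1 gives exactly
$$e^j_i=\frac{S_\mu}{1-q}\,s_i-\frac{U_\mu}{\lambda_iq}\,(x\epsilon)_i-\frac{U_\mu}{\lambda_iq}\,\xi^j_i.\tag{10}$$
We call these the drift, noise and sampling terms. The filter $U_\mu/q$ is causal because $U_\mu(0)=0$.

All variables are square integrable, by (A4) and induction. Reveal $x_t,\epsilon_t,s_t$ in that order. By (A1)–(A3), the inputs $\xi_t^j$, $x_t\epsilon_t$ and $s_t$ are then successive martingale differences. So inputs of different types or different times are orthogonal, even across trackers, and the mean squares of the three terms add.

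For an orthogonal scalar input $(n_t)$ and a stable causal filter $f$, Parseval's identity gives
$$\sum_{t<T}\mathbb E(fn)_t^2\le\|f\|_2^2\sum_{t<T}\mathbb En_t^2.\tag{11}$$
The first two inputs satisfy $\sum_{t<T}\mathbb Es_{t,i}^2\le T\gamma^2$ and $\mathbb E(x_{t,i}\epsilon_t)^2\le\sigma^2\lambda_i$.

*One tracker.* Let $R_j=\frac1T\sum_{t<T}\mathbb E\,(e^j_t)^\top\Sigma e^j_t$, and let $V_j$ be the part due to the sampling term. We have $da_0\le\eta/J^2\le\sqrt{2h_j}$ and $\tau\ge1$. So Lemma 1 and (11) give
$$R_j-V_j\lesssim\frac\tau\delta\Big(\sigma^2\sqrt{h_j}+\frac{\gamma^2}{\sqrt{h_j}}\Big)\lesssim\frac{\nu_j^{1/2}+\nu_j^{-1/2}}\delta\,F(\eta),$$
$$V_j\lesssim\frac1T\sum_{1\le t<T}\sum_i\frac{h_j}{\delta(\sqrt{h_j\lambda_i}+a_0)}\;\mathbb E\big[x_{t,i}^2(x_t^\top e^j_{t-1})^2\big].\tag{12}$$
Under (K), Cauchy–Schwarz bounds the last expectation by $\kappa\lambda_i\,\mathbb E(x_t^\top e^j_{t-1})^2$. Under (B), use $\sum_ix_{t,i}^2\le X^2$ and $\sqrt{h_j}/a_0\le2^{m+1/2}$. In either case,
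$$V_j\le\frac{C\sqrt{h_j}\,B}\delta R_j\le\frac{Cc\sqrt{\nu_j}}J\,R_j\le\frac{R_j}2$$
for small $c$, by (1) and (4). Consequently
$$R_j\lesssim\frac{\nu_j^{1/2}+\nu_j^{-1/2}}\delta F(\eta),\qquad V_j\lesssim\frac{1+\nu_j}{J\delta}F(\eta).\tag{13}$$
In the light setting, $\nu_1=1$ and $1/\delta=4m$. This proves (a).

*The average.* The drift and noise inputs are common to all trackers. Averaging (10) therefore replaces their filters by $\bar S_\mu$ and $\bar U_\mu$, with $\mu=\eta^2\lambda_i$. By Lemma 2 and (11), these two terms in coordinate $i$ contribute to $\mathcal R_T$ at most
$$(1+C\alpha)\frac{\sqrt{\lambda_i}}\tau F(\eta)+\frac{C\alpha\gamma^2}{d\eta}.\tag{14}$$
Since $\tau\ge1$, the sum over $i$ is at most $(1+C\alpha)F(\eta)$. By Minkowski's inequality, (13) and (4), the sampling term contributes at most
$$\Big(\frac1J\sum_j\sqrt{V_j}\Big)^2\lesssim\frac{\log^22J}{J\delta}F(\eta)\lesssim\frac{F(\eta)}{\sqrt J\,\delta}\le\alpha F(\eta).\tag{15}$$
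This proves (b).

Under (K), coordinate $i$ of (12) is bounded by $\sqrt{\lambda_i}/\tau$ times our bound for $V_j$. So (15) holds in that coordinate with the extra factor $\sqrt{\lambda_i}/\tau$. If $\lambda_i\ge d^{-2}$, the second term of (14) is also $O(\alpha\sqrt{\lambda_i}F(\eta)/\tau)$. Dividing by $\lambda_i$ and summing proves (c). ∎

## B Proof of Theorem 2

Given the first $t$ items, $w_t$ is Gaussian with some covariance $P_t$. Every prediction at time $t+1$ has error at least $\mathbb E\operatorname{tr}(\Sigma P_t)$. We have $P_0=0$. For $t\ge1$, the matrix $P_t-\gamma^2I$ is positive semidefinite and equals $P_{t-1}$ minus a positive semidefinite matrix of rank at most one.

*The bound $\sigma G$.* Suppose $\sigma>0$. For $t\ge2$,
$$P_t^{-1}=\phi\big(P_{t-1}^{-1}+x_tx_t^\top/\sigma^2\big),\qquad\phi(H)=(H^{-1}+\gamma^2I)^{-1}.$$
The map $\phi$ is operator monotone and concave, and inversion is operator convex. Jensen's inequality and induction give $\mathbb EP_t\succeq(\mathbb EP_t^{-1})^{-1}\succeq\bar P_t$, where $\bar P_t$ follows the same recursion with $\Sigma$ in place of $x_tx_t^\top$.

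In a direction with eigenvalue $\lambda>0$, the eigenvalue of $\bar P_t$ increases to the positive solution $p$ of $\lambda p^2=\gamma^2(\sigma^2+\lambda p)$. Thus $\lambda p\ge\sigma\gamma\sqrt\lambda$. Summing over directions gives $\sigma G$.

*The bound $G^2/2$.* For $y\ge0$ let $f(y)=1-(1-y)_+^2$. This function is concave and nondecreasing, takes values in $[0,1]$, and satisfies $f'(y)\ge2-2y$. Define
$$Y_t=\frac{\Sigma^{1/4}P_t\Sigma^{1/4}}{\gamma^2\tau},\qquad Y_t^-=Y_t-\frac{\Sigma^{1/2}}\tau .$$
Eigenvalue interlacing gives $\operatorname{tr}f(Y_t^-)\ge\operatorname{tr}f(Y_{t-1})-1$. Concavity of $Y\mapsto\operatorname{tr}f(Y)$ gives
$$\operatorname{tr}f(Y_t)-\operatorname{tr}f(Y_t^-)\ge\frac{\operatorname{tr}(f'(Y_t)\Sigma^{1/2})}\tau\ge2-\frac{2\operatorname{tr}(\Sigma P_t)}{G^2}.$$
Summing over $t$ and using $\operatorname{tr}f(Y_T)\le d$, we obtain $\sum_{t=1}^T\operatorname{tr}(\Sigma P_t)\ge(T-d)G^2/2$. ∎

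## C Proof of Theorem 3

We condition on the learner's randomness, and so may assume that it is deterministic. We use two standard facts, with information measured in nats.

**(I1)** If $u_1,\dots,u_n$ are independent and $Z$ takes at most $2^M$ values, then $\sum_lI(u_l;Z)\le M\ln2$.

**(I2)** If $\mathbb Ee^{v^\top u}\le e^{s^2\|v\|^2/2}$ for all $v$, then for every random element $Z$,
$$\mathbb E\|u-\mathbb E[u\mid Z]\|^2\ge\mathbb E\|u\|^2-2s^2I(u;Z).$$
This follows from the Donsker–Varadhan inequality with $v=\mathbb E[u\mid Z]/s^2$. It applies to a standard Gaussian with $s=1$, and to the uniform law on a centered sphere of radius $\rho$ in $\mathbb R^n$ with $s^2=\rho^2/n$.

### C.1 Unknown Drift Shape

Let $n=\lfloor\frac\sigma{2\gamma}\sqrt{d/k}\rfloor\ge\frac\sigma{4\gamma}\sqrt{d/k}$. Fix $t\ge1$, and let $Z$ be the state after item $t$. Put
$$a=\sum_{l\le t}\zeta_l,\qquad\mathcal A=(\zeta_1,\dots,\zeta_t,w_t),\qquad\bar\zeta_j=\zeta_{t+1}+\dots+\zeta_{t+j}.$$
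Since $w_t=\gamma Aa$, the restriction of $A$ to $a^\perp$ is standard Gaussian given $\mathcal A$. Write the projection of $\bar\zeta_n$ on $a^\perp$ as $\varrho\theta$. Here $\theta$ is uniform on the unit sphere of $a^\perp$, and $\varrho^2\sim n\chi^2_{k-1}$ is independent of $(\mathcal A,\theta)$.

Condition on $\mathcal A$ and on $\bar\zeta_1,\dots,\bar\zeta_n$. Then $w_{t+n}$ is a known vector plus $\gamma\varrho A\theta$, with $A\theta\sim N(0,I_d)$. Under this conditioning, let $I_1=I(A\theta;Z)$, and let $I_2$ be the further information about $A\theta$ in items $t+1,\dots,t+n$.

Apply (I1) to a uniformly random orthonormal basis of $a^\perp$. This gives
$$\mathbb E[\varrho^2I_1]\le\frac{M\ln2}{k-1}\,\mathbb E\varrho^2\le\frac d8\,\mathbb E\varrho^2 .$$
The quantity $I_2$ is at most the expected relative entropy between the law of those items given $A$ and their law with the target frozen at $w_t$. Hence
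$$\mathbb E[\varrho^2I_2]\le\frac{\gamma^2}{2\sigma^2}\sum_{j<n}\mathbb E\big[\varrho^2\|\bar\zeta_j\|^2\big]\le\frac{3\gamma^2kn^2}{4\sigma^2}\,\mathbb E\varrho^2\le\frac{3d}{16}\,\mathbb E\varrho^2 .$$
The middle step uses Cauchy–Schwarz and $\mathbb EW^2\le3(\mathbb EW)^2$ for chi-square variables $W$.

The next feature is independent with covariance $I/d$. By (I2), the error at time $t+n+1$ is at least
$$\frac{\gamma^2}d\,\mathbb E\big[\varrho^2(d-2I_1-2I_2)\big]\ge\frac38\gamma^2n(k-1)\ge\frac{\sigma\gamma\sqrt{kd}}{22}.$$

For the upper bound, let $\Pi$ project on the range of $A$. Starting from zero, update $\hat w$ by $h\Pi x_t(y_t-x_t^\top\hat w)$ with $h=\gamma d/\sigma\le d/(k+2)$. The error $e_t=w_t-\hat w_t$ satisfies
$$\mathbb E\|e_t\|^2=\mathbb E\|e_{t-1}\|^2-\Big(2h-h^2\frac{k+2}d\Big)\frac{\mathbb E\|e_{t-1}\|^2}d+\frac{h^2\sigma^2k}d+\gamma^2kd .$$
The bracket is at least $h$, so summing gives $\mathcal R_T\le2\sigma\gamma k$. The Kalman filter given $A$ does at least as well.

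### C.2 Changing Features

Let $V$ be a uniformly random $k$-dimensional subspace. The first $d-k$ features are an orthonormal basis of $V^\perp$, chosen as a function of $V$ and multiplied by $1/d$. The next $\lfloor d/2\rfloor$ features are independent $N(0,I/d)$.

Suppose first that $\gamma=0$. The Kalman filter's total error in the first phase is at most $1/d$. In the second phase its covariance is a projection of rank $k,k-1,\dots$, until it vanishes. Its total error is therefore at most $1/d+k(k+1)/(2d)\le2k^2/d$.

For fixed features, the error of this linear predictor is continuous in $\gamma$. The Kalman error is bounded both by that error and by the prior variance. By dominated convergence, the total is at most $3k^2/d$ for small $\gamma$.

For the lower bound, condition on all drift steps, which reduces the problem to $\gamma=0$. Write $w_0=w_\perp+w_V$ with $w_V\in V$ and $w_\perp\in V^\perp$. Given $w_\perp$, rotation invariance lets us generate
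$$V=\operatorname{span}(u_1,\dots,u_k),\qquad w_V=\varrho u_1,$$
where the $u_l$ are independent uniform unit vectors orthogonal to $w_\perp$, and $\varrho^2\sim\chi_k^2$ is independent of them.

The state $Z$ after the first phase is a function of $(V,w_\perp)$. By symmetry and (I1),
$$I(u_1;Z\mid w_\perp)\le\frac{M\ln2}k\le\frac{d\ln2}8 .$$

Now also reveal $\varrho$ and the first $j\le d/2-1$ items of the second phase. These are functions of $u_1$, $w_\perp$ and independent randomness, so conditioning on them does not increase the displayed information. Given them and $w_\perp$, the vector $u_1$ is uniform on a sphere in an affine space of dimension $d-1-j\ge d/2$. The squared radius is at most $1$ and has mean at least $1/2$.

By (I2), every estimate of $u_1$ that also uses $Z$ has mean squared error at least $\frac12-\frac{\ln2}2>\frac18$. So each prediction in the second phase has error at least $k/(8d)$, and the total is at least $k/24$. ∎

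## D Proof of Corollary 1

Use as experts the zero predictor and sharp MFOP for each integer power $\eta$ of $1+\alpha$ in $[1/(4T),\alpha/J]$. Fix $\eta\le\eta_{\max}$.

If $\eta\le1/(2T)$, the zero predictor has error at most $T\gamma^2\operatorname{tr}\Sigma\le T\gamma^2\tau\le F(\eta)$. Otherwise the grid meets $[\eta/(1+\alpha),\eta]$, and Theorem 1(b) applies to that expert. In both cases some expert has error at most $(1+C\alpha)F(\eta)$.

Combine the $N$ experts by exponential weights with adaptive clipping, in the manner of [21]. Clip their predictions to $[-Y,Y]$, starting with $Y=0$. When $|y_t|>Y$, end the phase, set $Y=2|y_t|$, and reset the weights but not the experts.

Apart from the item that ends it, a phase has labels in $[-Y,Y]$, where clipping cannot increase an expert's loss. The square loss is $1/(8Y^2)$-exp-concave there, so the regret is at most $8Y^2\ln N$ [22, Proposition 3.1]. The ending item costs at most $4y_t^2$.

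The positive levels $Y$ at least double and never exceed $2\max_t|y_t|$. The total regret is therefore $O((1+\ln N)\max_ty_t^2)$. Taking expectations and using (A2) completes the proof. ∎
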